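# How Many Tolerance Levels Does Indifference-Zone Relaxation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the simulation effort needed to check the feasibility of $k$ systems whose means are scattered evenly around the threshold of a stochastic constraint. The Indifference-Zone Relaxation ($\mathcal{IZR}$) procedure speeds up this check by using $T$ tolerance levels at once, and we ask what each additional level is worth. We prove that it is worth exactly one logarithm. In natural units, the expected number of observations is $\ln k$ with one level, $\ln\ln k$ with two, and the $T$-fold iterated logarithm of $k$ with $T$ well-placed levels. We find the best levels and the constant term, and we show that $\ln^*k-O(1)$ levels are necessary and sufficient to come within a constant factor of a continuum of levels. Estimating a level from a pilot sample of fixed size removes no logarithm, whereas a sequential pilot makes two levels as good as a continuum. Finally, we show that the iterated logarithm persists for every statistically valid procedure whose boundaries consist of $T$ line segments, even if they are chosen from the pooled preliminary data of all systems, and we determine the sharp constant for this class.

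*Subject classification:* Simulation, Feasibility Determination, Sequential Tests, Expected Sample Size

## 1. Introduction

Feasibility check procedures use simulation to decide which of finitely many systems satisfy a constraint on expected performance. Andradóttir and Kim (2010) and Batur and Kim (2010) give fully sequential procedures based on the triangular continuation regions of Fabian (1974) and Kim and Nelson (2001). Each triangle is tuned to one tolerance level, so systems far from the threshold are oversampled.

Zhou et al. (2025) reduce this waste with the $\mathcal{IZR}$ procedure, which runs triangular tests for $T$ tolerance levels simultaneously. They experiment with geometrically spaced levels and rarely recommend more than three. Their $\mathcal{IZE}$ procedure uses two levels and estimates one of them from a pilot sample, and they suggest pooling pilot data across systems as future work. They prove statistical validity and assess efficiency through experiments and the sample-size approximations of Healey et al. (2014).

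Curved boundaries offer another way to adapt to an unknown mean. Schwarz (1962) derives the limiting shape of optimal continuation regions, Lai (1988) obtains nearly optimal tests with and without an indifference zone, and Fan et al. (2016) use curved boundaries to select the best system. Closer to $\mathcal{IZR}$, Fellouris and Tartakovsky (2012) mix finitely many likelihood ratios, and Howard et al. (2021) assemble curved boundaries from lines on a geometric grid, which takes order $\ln k$ lines to cover the range considered here. To our knowledge, it has not been determined how many lines a population of scattered means requires. Agarwal et al. (2017) find iterated logarithms for a different resource, the number of sampling rounds in best-arm identification.

In this paper, we first derive a formula for the expected number of observations of $\mathcal{IZR}$ that holds uniformly over all choices of levels. Optimizing it shows that each level replaces the normalized cost by its logarithm, and that each level should be roughly the exponential of the one below it. We then show that $\mathcal{IZE}$ with a fixed pilot size is asymptotically less efficient than using no relaxation, and we repair it with a sequential pilot. Finally, we find the asymptotically minimal cost of all valid procedures with $T$-segment boundaries. For fixed $T\ge2$ and a large initial sample, well-tuned $\mathcal{IZR}$ exceeds this minimum by the factor $4/(1-\alpha)$, where $1-\alpha$ is the confidence level.

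Section 2 sets out the problem. Sections 3 and 4 treat fixed and estimated levels, respectively, and Section 5 treats general piecewise linear boundaries. Section 6 gives numerical values, and Section 7 concludes.

## 2. Background

There are $k$ systems and one constraint, with threshold $q$ and tolerance level $\epsilon>0$. Let $Y_{ij}$ be observation $j$ from system $i$.

**Assumption 1.** The $Y_{ij}$ are independent, and $Y_{ij}\sim N(q+\theta_i,\sigma^2)$.

A correct decision (CD) occurs if all systems with $\theta_i\le-\epsilon$ are declared feasible and all systems with $\theta_i\ge\epsilon$ are declared infeasible. A procedure is *statistically valid* if, for every vector of means, it terminates almost surely and $\mathbf P(\mathrm{CD})\ge1-\alpha$.

We measure cost under a random version of the scattered means configuration of Zhou et al. (2025). Ma and Henderson (2019) similarly use random means to predict simulation budgets.

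**Assumption 2.** The $\theta_i$ are independent and uniform on $[-a,a]$, with average spacing $d=2a/k$. As $k\to\infty$, the quantities $\alpha$, $\sigma$, $a$, and $\epsilon/d$ stay fixed. The initial sample size satisfies $2\le n_0\le k$.

Thus the expected number of systems within $\epsilon$ of the threshold stays constant. Both assumptions are in force throughout, except that validity never relies on Assumption 2. We drop the index $i$ when discussing one system, and we use the following notation:

- $\mathrm{OBS}\equiv$ the expected total number of observations, averaged over the means;
- $X_r\equiv\sum_{j\le r}(Y_j-q)=\theta r+W_r$, where $W$ is a centered Gaussian random walk;
- $\Delta\equiv|\theta|+\epsilon$ and $\rho\equiv1+a/\epsilon$, so that $\rho$ has order $k$;
- $\ln_0x\equiv x$ and $\ln_Tx\equiv\ln\max\{1,\ln_{T-1}x\}$;
- $\ln^*x\equiv\min\{T:\ln_Tx\le1\}$.

We take $\mathcal{IZR}$ with the recommended parameter $c=1$ and levels $\epsilon^{(1)}\ge\cdots\ge\epsilon^{(T)}=\epsilon$. Let $S^2$ be the sample variance of the first $n_0$ observations, let $\beta$ be $[1-(1-\alpha)^{1/k}]/T$ or $\alpha/(kT)$, and put

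$$h^2=(n_0-1)\left[(2\beta)^{-2/(n_0-1)}-1\right],\qquad H=hS,\qquad R_\lambda(r)=\max\left\{0,\frac{H^2}{2\lambda}-\frac{\lambda r}{2}\right\}.$$

For each level $\lambda$, subroutine $\mathcal F_{\mathcal D}(\lambda)$ monitors $X_r+(\epsilon-\lambda)r$ and subroutine $\mathcal F_{\mathcal U}(\lambda)$ monitors $X_r-(\epsilon-\lambda)r$. Each runs from $r=n_0$ until its statistic first leaves $(-R_\lambda(r),R_\lambda(r))$. Sampling ends when the two subroutines of some level agree. Because their statistics are ordered, this happens exactly when some $\mathcal F_{\mathcal D}(\lambda)$ exits upward (infeasible) or some $\mathcal F_{\mathcal U}(\lambda)$ exits downward (feasible). The case $T=1$ is procedure $\mathcal F_B$ of Batur and Kim (2010).

The variable $H$ does not depend on $\theta$, is independent of $(W_r)_{r\ge n_0}$, and satisfies

$$\mathbf E\,e^{-H^2/(2\sigma^2)}=2\beta. \tag{1}$$

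By Jensen's inequality, $h^2\ge\ln k$ for large $k$. We express costs in the unit

$$u\equiv\frac{h^2\sigma^2}{\epsilon d},$$

where $h$ is the constant of the procedure under discussion. We also use the standard bound

$$\mathbf P\{W_r\ge A+Br\text{ for some }r\}\le e^{-2AB/\sigma^2},\qquad A,B>0. \tag{2}$$

## 3. Efficiency of the Indifference-Zone Relaxation Procedure

In this section, we compute the cost of arbitrary levels in Section 3.1 and optimize it in Section 3.2.

### 3.1 Expected Number of Observations of $\mathcal{IZR}$

Fix $H$ and $W$, and regard the sample size of one system as a function $N(\theta)$. Then $\mathrm{OBS}=d^{-1}\mathbf E\int_{-a}^aN(\theta)\,d\theta$. Let $\bar N(\theta)$ be the exit time for the level $\epsilon$, so that $N\le\bar N\le n_0+H^2/\epsilon^2$. Put $\gamma=(\ln k)^{-1/3}$ and

$$\mathcal G=\left\{H^2\ge\sigma^2\ln k,\ \text{ and }\ |W_r|<\gamma H\sqrt r\ \text{ for }n_0\le r\le n_0+H^2/\epsilon^2\right\}.$$

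The first lemma controls what happens outside $\mathcal G$. Its second part exchanges the order of integration, as in Pratt (1961).

**Lemma 1.** *Uniformly in $T$ and $n_0$, $\mathbf E[H^2;\mathcal G^c]=O(h^2/\ln^2k)$. Moreover, for large $k$ and on every sample path,*

$$\int_{-a}^a\bar N(\theta)\,d\theta\le2an_0+\frac{H^2}{\epsilon}\left(1+\ln\frac{2a}{\epsilon}\right). \tag{3}$$

*Proof.* Let $x=H^2/\sigma^2$. By (1) and Markov's inequality, $\mathbf P\{x<\ln k\}\le2\beta\sqrt k=O(k^{-1/2})$, and $H^2\le h^2\sigma^2$ on this event.

Now condition on $x\ge\ln k$. The range of $r$ in $\mathcal G$ meets $O(x)$ blocks $[2^j,2^{j+1})$. By Doob's inequality, the bound on $|W_r|$ fails in a given block with probability at most $2e^{-\gamma^2x/4}\le2e^{-x^{1/3}/4}$. The total failure probability is $O(x^{-2})$, which proves the first claim.

For $r\ge n_0$, the set $\{\theta:\bar N(\theta)>r\}$ has length at most $2R_\epsilon(r)/r\le H^2/(\epsilon r)$, and it is empty if $r\ge H^2/\epsilon^2$. The left side of (3) is therefore at most $2an_0+\int_0^{H^2/\epsilon^2}\min\{2a,H^2/(\epsilon r)\}\,dr$, which equals the right side. ∎

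For $x\ge\epsilon$, let $\lambda(x)$ be the largest level not exceeding $x$, and define

$$t(x)=\frac1{\lambda(x)\,(2x-\lambda(x))}.$$

For $x<\epsilon$, put $t(x)=\epsilon^{-2}$. Then $t$ is nonincreasing, $t(x)\le1/(\epsilon x)$ for all $x>0$, and $t(x)\ge x^{-2}$ for $x\ge\epsilon$. The next lemma turns the approximation used by Zhou et al. (2025) into two-sided bounds.

**Lemma 2.** *On $\mathcal G$, for every $\theta$ and every choice of levels,*

$$H^2\,t\!\left(\frac{\Delta}{1-\gamma}\right)\le N(\theta)\le n_0+H^2\,t\!\left(\frac{\Delta}{1+\gamma}\right).$$

*Proof.* Put $b_\lambda(r)=R_\lambda(r)+\lambda r=\max\{\lambda r,\ H^2/(2\lambda)+\lambda r/2\}$. Since $b_\lambda(r)\ge H\sqrt r$, we have $|W_r|<\gamma b_\lambda(r)$ on $\mathcal G$ at every stage up to $\bar N$. Also,

$$xr\ge b_\lambda(r)\iff\lambda\le x\ \text{ and }\ r\ge\frac{H^2}{\lambda(2x-\lambda)}. \tag{4}$$

If level $\lambda$ ends sampling at stage $r$, then $|X_r|+\epsilon r\ge b_\lambda(r)$, and hence $\Delta r\ge(1-\gamma)b_\lambda(r)$. The lower bound follows from (4), because $\lambda(2x-\lambda)$ increases in $\lambda\le x$.

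For the upper bound, assume $\theta\ge0$ by symmetry and let $x=\Delta/(1+\gamma)$. If $x<\epsilon$, use $N\le\bar N$. Otherwise, let $\lambda=\lambda(x)$. The statistic of $\mathcal F_{\mathcal D}(\lambda)$ satisfies

$$(\Delta-\lambda)r+W_r>(1+\gamma)(x-\lambda)r-\gamma R_\lambda(r).$$

The right side is never below $-R_\lambda(r)$. By (4), it is at least $R_\lambda(r)$ once $r\ge H^2t(x)$. Thus $\mathcal F_{\mathcal D}(\lambda)$ exits upward by stage $n_0+H^2t(x)$. ∎

Set $\epsilon^{(0)}=a+\epsilon$, replace any larger level by $\epsilon^{(0)}$, and define

$$\Psi\equiv2\epsilon\int_\epsilon^{a+\epsilon}t(x)\,dx=\sum_{\tau=1}^T\frac{\epsilon}{\epsilon^{(\tau)}}\ln\left(\frac{2\epsilon^{(\tau-1)}}{\epsilon^{(\tau)}}-1\right). \tag{5}$$

We always have $\Psi\ge2-2/\rho$. This bound corresponds to a continuum of levels, for which $t(x)=x^{-2}$ and the stopping lines envelop the boundary $|X_r|+\epsilon r=H\sqrt r$ of Schwarz (1962).

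**Theorem 1.** *Uniformly in $T$, $n_0$, and the levels, $\mathcal{IZR}$ satisfies $\mathrm{OBS}=(1+O(\gamma))\,u\Psi$.*

*Proof.* For $g=1\pm\gamma$,

$$\int_\epsilon^{a+\epsilon}t(\Delta/g)\,d\Delta=g\int_{\epsilon/g}^{(a+\epsilon)/g}t(x)\,dx=\frac{g\Psi+O(\gamma)}{2\epsilon},$$

where the endpoints are moved using $t(x)\le1/(\epsilon x)$. By Lemmas 1 and 2, the event $\mathcal G$ contributes $(1+O(\gamma))u\Psi+O(kn_0)$ to OBS. By Lemma 1, its complement contributes $O(kn_0+u/\ln k)$. Finally, $kn_0\le k^2=O(u/\ln k)$. ∎

### 3.2 Best Values of $T$ and $\epsilon^{(\tau)}$

Let $\psi_T(\rho)$ be the minimum of (5) over all choices of $T$ levels. The iterated logarithm comes from the following inequality.

**Lemma 3.** *If $0<\lambda_1\le\cdots\le\lambda_{T+1}$, then*

$$\sum_{j=1}^T\frac{\lambda_1}{\lambda_j}\ln\frac{\lambda_{j+1}}{\lambda_j}\ge\ln_T\frac{\lambda_{T+1}}{\lambda_1}.$$

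*Proof.* Let $x$ be the sum and let $\exp_j$ be the $j$-fold exponential. We show by induction that $\ln(\lambda_{T+1}/\lambda_1)\le\exp_{T-1}(x)$. Equality holds for $T=1$.

For $T\ge2$, let $y=\ln(\lambda_2/\lambda_1)\in[0,x]$. The corresponding sum for $\lambda_2,\ldots,\lambda_{T+1}$ is $(x-y)e^y\le e^{x-1}$. Since $\exp_j$ has derivative at least 1 on $[0,\infty)$ and $x\le e^{x-1}$,

$$\ln\frac{\lambda_{T+1}}{\lambda_1}\le x+\exp_{T-2}(e^{x-1})\le\exp_{T-2}(x+e^{x-1})\le\exp_{T-2}(e^x).\qquad∎$$

**Lemma 4.** *For all $T\ge1$ and $\rho\ge1$, we have $\ln_T\rho\le\psi_T(\rho)\le\ln_T\rho+4$.*

*Proof.* The lower bound follows from Lemma 3. For the upper bound, let $x_j=\max\{1,\ln_{T+1-j}\rho\}$, and take $\lambda_1=\epsilon$ and $\lambda_j=2^jx_j\epsilon$ for $2\le j\le T+1$. Use $\lambda_1,\ldots,\lambda_T$ as levels. Since $\lambda_{T+1}\ge\rho\epsilon$ and $\ln x_{j+1}\le x_j$,

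$$\Psi\le\sum_{j=1}^T\frac{\epsilon}{\lambda_j}\ln\frac{2\lambda_{j+1}}{\lambda_j}\le\ln(8x_2)+\sum_{j\ge2}\frac{1+\ln4}{2^j}\le\ln_T\rho+4.\qquad∎$$

Let $\mathrm{OBS}_T^*$ be the infimum of OBS for $\mathcal{IZR}$ over all choices of $T$ levels.

**Theorem 2.**

(a) *$\mathrm{OBS}_1^*\sim u\ln k$, and for each fixed $T\ge2$,*

$$\mathrm{OBS}_T^*=u\,\big(\ln_Tk+1+\ln2+o(1)\big).$$

*This value is attained by the levels*

$$\epsilon^{(\tau)}=\epsilon\prod_{j=\tau}^{T-1}\ln_jk,\qquad\tau=1,\ldots,T. \tag{6}$$

(b) *Let $T$ depend on $k$. Then $\mathrm{OBS}_T^*/u\ge2-o(1)$. This ratio is bounded if and only if $T\ge\ln^*k-O(1)$, and it tends to 2 if $T-\ln^*k\to\infty$.*

(c) *If $n_0$ is fixed, the value of $T$ that minimizes $\mathrm{OBS}_T^*$ is $(1+o(1))\ln^*k$.*

*Proof.* The difference $\ln_T\rho-\ln_Tk$ is bounded uniformly in $T\ge1$. For fixed $T\ge2$, both this difference and $\gamma\ln_Tk$ tend to zero. By Theorem 1, it therefore suffices to study $\psi_T(\rho)$.

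(a) We have $\psi_1(\rho)=\ln(2\rho-1)$. Let $T\ge2$. With the levels (6), the term $\tau=T$ of (5) is $\ln_Tk+\ln2+o(1)$, the term $\tau=T-1$ tends to 1, and the others tend to 0.

For the converse, separate the smallest level to obtain

$$\psi_T(\rho)=\min_{1\le x\le\rho}\left\{\ln(2x-1)+\frac{\psi_{T-1}(\rho/x)}{x}\right\}.$$

Put $y=\ln_{T-1}\rho$. By Lemma 4, the minimum is at most $\ln y+4$. A minimizer therefore has $x\le e^4y$, so that $\psi_{T-1}(\rho/x)\ge(1-o(1))y$, and this forces $x\to\infty$. Hence

$$\psi_T(\rho)\ge\ln2+\ln x+(1-o(1))\frac yx-o(1)\ge\ln2+1+\ln y-o(1).$$

(b) The first two claims follow from $\Psi\ge2-2/\rho$ and Lemma 4. For the third, fix $\delta>0$ and an integer $j$. Use the levels $\epsilon(1+\delta)^i$ for $0\le i<j$, and place the other $T-j$ levels optimally, starting from $\epsilon(1+\delta)^j$. Once $T-j\ge\ln^*\rho$, Lemma 4 gives $\Psi\le2(1+\delta)+5(1+\delta)^{-j}$. Let $j\to\infty$ and then $\delta\to0$.

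(c) Write $n=n_0-1$ and $\ell=\ln^*k$, and let $u_1$ be the value of $u$ for $T=1$. Then $u\sim T^{2/n}u_1$ uniformly in $T$. By (b), the choice $T=\ell+\lceil\sqrt\ell\,\rceil$ costs $(2+o(1))\ell^{2/n}u_1$. Any $T\ge(1+\delta)\ell$ costs at least $(1+\delta)^{2/n}-o(1)$ times as much. Any $T\le(1-\delta)\ell$ has $\ln_Tk\ge2^{\delta\ell-1}$, which grows faster than $\ell^{2/n}$. ∎

For example, the best three levels are $\epsilon$, $\epsilon\ln\ln k$, and $\epsilon\ln k\ln\ln k$. They require no knowledge of $\sigma$ or $a$.

**Remark 1.** Geometric levels $\epsilon^{(\tau)}=\xi^{T-\tau}\epsilon$ give $\Psi\ge(\ln_2\rho)/(2T)$ for large $\rho$. To see this, use the last term of (5) if $\xi^{T-1}\ge\sqrt{\ln\rho}$ and the first term otherwise. A bounded normalized cost then requires at least order $\ln\ln k$ levels.

**Remark 2.** Replacing the random means by the equally spaced means $\pm d,\pm2d,\ldots,\pm a$ changes OBS by only $O(u)$. Indeed, $\{\theta:N(\theta)>r\}$ is an interval, so the number of these means in it differs by at most 2 from $d^{-1}$ times its length within $[-a,a]$. The interval is empty for $r\ge n_0+H^2/\epsilon^2$.

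## 4. Efficiency of Relaxation with Estimation

In this section, we show that the value of estimating a level depends on how the pilot sample is stopped. Section 4.1 considers a pilot of predetermined size, and Section 4.2 introduces a sequential pilot.

### 4.1 Expected Number of Observations of $\mathcal{IZE}$

Procedure $\mathcal{IZE}$ uses $T=2$. It computes the mean $\bar Y'$ of $n_0'$ pilot observations, which are left out of $X_r$, and sets

$$\epsilon^{(1)}=\nu\max\left\{2\epsilon,\frac{|\bar Y'-q|+\epsilon}{2}\right\},\qquad\tfrac12<\nu\le1.$$

Its variance estimator combines the pilot with $n_0''$ retained observations, and we assume $n_0'+n_0''\le k$. Its constant $h$ again satisfies (1), and $H$ is independent of $\bar Y'$ and of the monitored sums. Lemmas 1 and 2 therefore apply with $n_0$ replaced by $\max\{n_0'',1\}$.

**Theorem 3.** *Procedure $\mathcal{IZE}$ satisfies*

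$$(1-o(1))\ln\frac{k}{\sqrt{n_0'}}\le\frac{\mathrm{OBS}}{u}\le\ln k+O(1).$$

*Proof.* The upper bound follows from (3). For the lower bound, consider $\Delta\le\Delta_0\equiv\sigma/(\sqrt{n_0'}\ln k)$. Since $\epsilon^{(1)}\ge|\bar Y'-q|/4$, bounding the density of $\bar Y'$ gives

$$\mathbf P\{\epsilon^{(1)}\le2\Delta\}\le7\Delta\sqrt{n_0'}/\sigma=o(1).$$

On $\mathcal G\cap\{\epsilon^{(1)}>2\Delta\}$, Lemma 2 gives $N\ge(1-\gamma)H^2/(2\epsilon\Delta)$ for large $k$. Thus $\mathbf EN(\theta)\ge(1-o(1))h^2\sigma^2/(2\epsilon\Delta)$. Integration yields $\mathrm{OBS}\ge(1-o(1))u\ln(\Delta_0/\epsilon)$, which proves the claim. ∎

In particular, fix $n_0'$ and $n_0''$, and run $\mathcal F_B$ with $n_0=n_0'+n_0''$. The cost ratio of $\mathcal{IZE}$ to $\mathcal F_B$ is asymptotic to the ratio of their values of $h^2$, whose lower limit is at least $2^{2/(n_0-1)}>1$. The reason is that the estimated level has order at least $\sigma/\sqrt{n_0'}$, while most of the effort goes to systems much closer to the threshold.

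### 4.2 Procedure $\mathcal{IZS}$

We now let the pilot run longer for systems that are closer to the threshold.

> **Algorithm 1: Procedure $\mathcal{IZS}$**
>
> **[Setup:]** Choose $n_0$ and $h$ as in $\mathcal{IZR}$ with $T=2$. Choose $\zeta\in(0,1)$.
>
> **[Initialization:]** For each system, take $n_0$ observations and compute $H$. Then take separate pilot observations, with sums $X'_r=\sum_{j\le r}(Y'_j-q)$, until
> $$M=\min\{r\ge1:|X'_r|+\epsilon r\ge\zeta H\sqrt r\}.$$
> Set $\hat\lambda=(1-\zeta)^2\zeta H/\sqrt M$, $\epsilon^{(1)}=\max\{\epsilon,\hat\lambda\}$, and $\epsilon^{(2)}=\epsilon$.
>
> **[Feasibility Check and Stopping Condition:]** Continue as in $\mathcal{IZR}$, leaving the pilot observations out of $X_r$.

**Theorem 4.** *Procedure $\mathcal{IZS}$ is statistically valid for every $\zeta$. If $\zeta=(\ln k)^{-1/6}$, then $\mathrm{OBS}=(2+o(1))u$, including the pilot observations.*

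*Proof.* For fixed $H$ and $\lambda\ge\epsilon$, and for $\theta\le-\epsilon$, subroutine $\mathcal F_{\mathcal D}(\lambda)$ exits upward with probability at most $\frac12e^{-H^2/(2\sigma^2)}$. The symmetric bound holds for $\mathcal F_{\mathcal U}(\lambda)$ (Fabian 1974; see the proof of Lemma 3 in Zhou et al. 2025). Condition on $H$ and the pilot, apply this bound to both levels, and use (1). Each system errs with probability at most $2\beta$, which proves validity.

As in Lemma 1, $\{\theta:M>r\}$ has length at most $2\zeta H/\sqrt r$ and is empty for $r\ge\zeta^2H^2/\epsilon^2$. Hence $\int_{-a}^aM\,d\theta\le2a+4\zeta^2H^2/\epsilon$, and the pilots cost $o(u)$.

Let $\mathcal G'$ be the event $\mathcal G$ for the pilot noise, with $n_0$ replaced by 1. Since $\gamma=\zeta^2$, the stopping rule at stages $M$ and $M-1$ shows that, on $\mathcal G'$,

$$(1-\zeta)^2\frac{\zeta^2H^2}{\Delta^2}\le M\le1+(1+\zeta)^2\frac{\zeta^2H^2}{\Delta^2}.$$

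Here $\zeta H\to\infty$ and $\Delta$ is bounded, so $(1-o(1))\Delta\le\hat\lambda\le(1-\zeta)\Delta\le\Delta/(1+\gamma)$. On $\mathcal G\cap\mathcal G'$, Lemma 2 now gives

$$(1-\gamma)^2H^2/\Delta^2\le N\le n_0+H^2/\hat\lambda^2=n_0+(1+o(1))H^2/\Delta^2.$$

This event contributes $(2+o(1))u$. By Lemma 1, its complement contributes $o(u)$. ∎

Thus $\mathcal{IZS}$ attains the value 2 of a continuum of levels while paying the Bonferroni correction for only two. For fixed $n_0$, Theorem 2(b) shows that it improves on $\mathcal{IZR}$ with any choice of levels by a factor tending to infinity.

## 5. Procedures with Piecewise Linear Boundaries

In this section, we show that the iterated logarithm is caused by straight boundaries, and that neither a sharper error analysis nor pooled preliminary data can remove it.

A *$T$-segment procedure* first takes $m$ observations from every system, where $m\ge0$ is deterministic and may depend on $k$. Using all these observations and independent randomization, it chooses boundaries $L_i$ and $U_i$ for each system. Each boundary is affine on each of at most $T$ intervals, called pieces, that partition $\{m,m+1,\ldots\}$. System $i$ is sampled until the first $r\ge m$ with $X_{ir}\notin(L_i(r),U_i(r))$. Its decision is any function of its own observations and the first-stage information.

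The boundaries need not be continuous, convex, or symmetric, and the procedure may know $\sigma$ and $a$. The class includes all rules that stop on first crossing one of $T$ lines on either side. It does not literally include $\mathcal{IZR}$, whose subroutines remember earlier exits.

### 5.1 Lower Bound for a Single System

**Lemma 5.** *Consider a test that starts at $X_0=0$ and stops at the first exit time $N$ from $(L(r),U(r))$, where $L$ and $U$ have at most $T$ pieces each. Suppose that it terminates almost surely for every rational $\theta$ and errs with probability at most $\omega$ at $\theta=\pm\epsilon$. Let $\omega\to0$, $\epsilon\to0$, and $w/\epsilon\to\infty$. For fixed $T$, uniformly over such tests,*

$$\int_{-w}^w\mathbf E_\theta N\,d\theta\ge(1-o(1))\frac{\sigma^2\ln(1/\omega)}{\epsilon}\ln_T\frac w\epsilon.$$

*If $T$ varies with $T\le\ln(1/\omega)$, the integral is eventually at least $\frac{\sigma^2\ln(1/\omega)}{20\epsilon}\ln_{T+1}(w/\epsilon)$.*

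*Proof.* Scale so that $\sigma=1$. Let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\omega)-1$ and $r_*=\lfloor z^2/(4\epsilon^2)\rfloor$. Then $z^2\sim2\ln(1/\omega)$. The error bounds exclude $N=0$.

*Step 1: the boundaries lie outside a parabola.* We claim that

$$\min\{U(r),-L(r)\}\ge z\sqrt r/2,\qquad1\le r\le r_*. \tag{7}$$

Suppose that $U(r)<z\sqrt r/2$, and take $\theta=z/(2\sqrt r)$. Then $\mathbf P_\theta\{N\le r\}\ge1/2$. However, $|\theta\pm\epsilon|\sqrt r\le z$. By the Neyman–Pearson lemma, each of the two decisions is reached by stage $r$ with probability at most $\Phi(\Phi^{-1}(\omega)+z)=\Phi(-1)<1/4$. This is a contradiction. The argument for $L$ is symmetric.

*Step 2: the noise is negligible.* Take a piece of $U$ that meets $\{1,\ldots,r_*\}$, and let $J$ be the convex hull of the intersection. By (7) and interpolation, $U(r)\ge z\sqrt r/3$ on $J$. Let $\kappa$ minimize $U(r)/\sqrt r$ over $J$. The first-order condition at $\kappa$ shows that, throughout $J$, the affine function $U$ lies above the tangent to $U(\kappa)\sqrt{r/\kappa}$ at $\kappa$. Hence

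$$U(r)\ge\frac{z^2}{36\mu_J}+\mu_Jr\quad\text{on }J,\qquad\text{where }\mu_J\equiv\frac{z}{6\sqrt\kappa}\ge\mu_0\equiv\frac z{6\sqrt{r_*}}\sim\frac\epsilon3. \tag{8}$$

The same construction applies to $-L$. By (2), with probability at least $1-2Te^{-z/18}=1-o(1)$, we have $z^{-1/2}L(r)<W_r<z^{-1/2}U(r)$ for $1\le r\le r_*$.

For $\theta\ge0$, let $n_U(\theta)$ be the first $r\ge1$ with $\theta r\ge U(r)$, capped at $r_*$. On the event above, $N(\theta)\ge n_U(\theta/(1-z^{-1/2}))$. Put $I_U=\int_0^wn_U(\theta)\,d\theta$, and define $I_L$ in the same way from $-L$. Then

$$\int_{-w}^w\mathbf E_\theta N\,d\theta\ge(1-o(1))(I_U+I_L). \tag{9}$$

*Step 3: the slopes $\mu_J$ act as tolerance levels.* Suppose that $\mu\in[\mu_0,w]$ and that at most $j-1$ of the $\mu_J$ exceed $\mu$. For $\theta\ge\mu$, let $\mu(\theta)$ be the largest number not exceeding $\theta$ among $\mu$ and the $\mu_J$. By (8), $n_U(\theta)\ge z^2/(36\mu(\theta)\theta)$. The cap does not interfere, since this bound is at most $r_*$. Lemma 3 gives

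$$I_U\ge\frac{z^2}{36\mu}\ln_j\frac w\mu. \tag{10}$$

Taking $\mu=\epsilon$ and $j=T+1$ proves the second claim of the lemma.

*Step 4: the sharp constant.* Fix $T$ and put $K=\ln_T(w/\epsilon)$. By (9), we may assume that $I_U$ and $I_L$ are at most $z^2K/\epsilon$. Let $\mu$ be the minimum of $w$ and the slopes $\mu_J$ of the bounded pieces of $U$. We claim that

$$\mu\ge\epsilon e^K/(72K). \tag{11}$$

This is immediate if $T=1$, or if $T\ge2$ and $\mu\ge\sqrt{w\epsilon}$. In the remaining case, (10) applies with $j=T-1$, because later pieces have smaller values of $\mu_J$. Since $\ln_{T-1}(w/\mu)\ge e^K/2$, inequality (11) follows.

For $\theta<\mu$, the ray $\theta r$ reaches no bounded piece by stage $r_*$. The unbounded piece must therefore contain $r_*$, since otherwise $I_U\ge\mu r_*>z^2K/\epsilon$. Let $A_U$ be the intercept of this piece at $r=0$, truncated to $[0,z^2/\epsilon]$. By (7), $U(r)\ge A_U(1-r/r_*)$ on this piece for $1\le r\le r_*$. Hence $n_U(\theta)\ge A_U/(\theta+5\epsilon)$ for $\theta<\mu$, and (11) gives

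$$I_U\ge A_U\ln\frac{\mu}{5\epsilon}\ge(1-o(1))A_UK.$$

The same holds for $I_L$ with the truncated intercept $A_L$ of $-L$.

Finally, $U-L$ cannot have positive slope beyond $r_*$. If it did, a walk with a rational drift strictly between the two slopes would never exit with positive probability. The two intercepts therefore sum to at least $U(r_*)-L(r_*)\ge z\sqrt{r_*}$, and so do their truncations. Since $z\sqrt{r_*}\sim\ln(1/\omega)/\epsilon$, the first claim follows from (9). ∎

### 5.2 Minimal Expected Number of Observations

Statistical validity does not directly bound the error of a single system by anything smaller than $\alpha$. We obtain such a bound by hiding many systems at $\pm\epsilon$, using moment matching in the manner of Lepski et al. (1999). The matching procedure screens and restarts, as in Boesel et al. (2003).

**Theorem 5.** *For each fixed $T\ge1$, the infimum of OBS over all statistically valid $T$-segment procedures is*

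$$(1-\alpha+o(1))\,\frac{\sigma^2\ln k}{2\epsilon d}\,\ln_T\sqrt k. \tag{12}$$

*If $T$ depends on $k$, then $\mathrm{OBS}=O(\sigma^2\ln k/(\epsilon d))$ is possible only if $T\ge\ln^*k-O(1)$.*

*Proof.* **Lower bound.** Fix $0<\delta<1/8$ and $B>0$, and put

$$m_*=\lceil k^{1+2\delta}\rceil,\qquad v=\sigma/\sqrt{m_*},\qquad w=k^{-\delta}v,\qquad\omega=k^{-1/2+4\delta}.$$

If $m>m_*$, the first stage alone costs more than $k^{2+2\delta}$, so assume $m\le m_*$. Let $\mathcal H$ consist of the randomization and the first $m_*$ observations of every system, whether or not the procedure takes them all.

Given $\mathcal H$, each system has either stopped or faces a test with at most $T$ pieces per boundary. Almost surely, this test terminates for every rational mean, because the laws of $\mathcal H$ under different mean vectors are equivalent. Let $\bar X_i=X_{im_*}/m_*$. Call system $i$ *near* if $|\bar X_i|\le Bv$. Call it *bad* if it is near and its conditional error probability at $\epsilon$ or at $-\epsilon$ exceeds $\omega$. A near system that has already stopped is bad. We first show that

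$$\mathbf P\{\text{at most }k^{1/2-2\delta}\text{ systems are bad}\}\ge1-\alpha-o(1). \tag{13}$$

Choose an odd integer $p>1/(2\delta)$. Gauss–Legendre quadrature with $p$ nodes has positive weights, has a node at the midpoint, and matches the moments of the uniform law up to order $2p-1$. In the uniform law on $[-a,a]$, replace the part on $[\epsilon-w,\epsilon+w]$ by its quadrature measure. Average the result with its reflection to obtain a law $\tilde\pi$. It has atoms of order at least $w$ at both $\epsilon$ and $-\epsilon$.

Expand the $N(\theta,v^2)$ density in $\theta$ about the midpoint, with the remainder measured in $L^1$. This shows that the laws of $\bar X_i$ under the two priors differ by $O((w/v)^{2p})=o(1/k)$ in total variation. By sufficiency, the two laws of $\mathcal H$ differ by $o(1)$.

Under $\tilde\pi$, the density of $\bar X_i$ is at most $1/(2a)+O(w/v)$. A near system therefore has posterior mass at least $c_0k^{-\delta}$ at each of $\pm\epsilon$, for a constant $c_0>0$. The systems are independent given $\mathcal H$. If more than $k^{1/2-2\delta}$ of them are bad, the conditional probability of CD is thus at most

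$$\exp\left(-c_0k^{-\delta}\,\omega\,k^{1/2-2\delta}\right)=e^{-c_0k^\delta}.$$

Validity implies $\mathbf P(\mathrm{CD})\ge1-\alpha$ under $\tilde\pi$. This proves (13) under $\tilde\pi$, and hence under Assumption 2.

Now work under Assumption 2, and let $\phi=\Phi'$. For a near system, the posterior density of $\theta_i$ on $[-w,w]$ is at least $(1-o(1))f_i$, where $f_i=v^{-1}\phi(\bar X_i/v)$. The sum of $f_i$ over near systems has mean $(2\Phi(B)-1+o(1))/d$ and variance $O(k/v)=o(d^{-2})$. On the event in (13), the bad systems contribute only $O(k^{1-\delta})=o(1/d)$ to this sum. Applying Lemma 5 to the other near systems gives

$$\mathrm{OBS}\ge(1-\alpha-o(1))\,\frac{2\Phi(B)-1}{d}\cdot\frac{\sigma^2(\frac12-4\delta)\ln k}{\epsilon}\,\ln_T\frac w\epsilon.$$

Since $w/\epsilon$ has order $k^{1/2-2\delta}$, letting $B\to\infty$ and $\delta\to0$ gives the lower bound in (12).

For varying $T\le\ln^*k$, use the second claim of Lemma 5 instead. It shows that $\mathrm{OBS}=O(\sigma^2\ln k/(\epsilon d))$ requires $\ln_{T+1}(k^{1/4})=O(1)$, that is, $T\ge\ln^*k-O(1)$.

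**Upper bound.** Fix $\delta\in(0,1)$, and take $m=k$ and $w=4\sigma\sqrt{(\ln k)/k}$. With probability $\alpha-2/\ln k$, stop after the first stage and decide arbitrarily. Otherwise, decide by sign every system whose sample mean is at least $w/2$ from $q$. The probability of any error in this screening is at most $k\cdot k^{-2}$.

Let $k'$ be the number of remaining systems and put $\Lambda=\ln(Tk'\ln k)$. Take levels $\epsilon^{(\tau)}$ that attain $\psi_T(1+w/\epsilon)$, with $\epsilon^{(0)}=w+\epsilon$, and set $\mu_\tau=(1-\delta)\epsilon^{(\tau)}$. For each remaining system, start a fresh sum $X'_r$, stop when

$$|X'_r|\ge U(r)\equiv\min_{1\le\tau\le T}\left\{\frac{\sigma^2\Lambda}{2\mu_\tau}+(\mu_\tau-\epsilon)r\right\},$$

and decide by sign. By (2), the probability of any error at this stage is at most $k'Te^{-\Lambda}=1/\ln k$. This $T$-segment procedure is therefore valid for large $k$.

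Fix $\Lambda$ and the fresh noise, and let $N$ be the second-stage sample size. The set $\{\theta:N>r\}$ has length at most $2U^+(r)/r$, which is nonincreasing in $r$. Summing over $r$ and exchanging the order of integration gives

$$\int_{-w}^wN\,d\theta\le2w+\sum_{\tau=1}^T\int_{\epsilon^{(\tau)}}^{\epsilon^{(\tau-1)}}\frac{\sigma^2\Lambda\,dx}{\mu_\tau(x-\mu_\tau)}\le2w+\frac{\sigma^2\Lambda}{(1-\delta)\epsilon}\left[\psi_T\!\left(1+\frac w\epsilon\right)+T\ln\frac1\delta\right].$$

By Lemma 4, the bracket is $(1+o(1))\ln_T\sqrt k$.

Given that system $i$ remains, $k'-1$ is independent of its mean and its data, and has expectation at most $kw/(2a)$. Jensen's inequality then bounds the conditional expectation of $\Lambda$ by $(\frac12+o(1))\ln k$. Systems with $|\theta_i|\le w$ therefore contribute at most $(1-\delta)^{-1}$ times (12).

Any other system remains with probability at most $k^{-2}$ and then needs $O(k^2\ln k)$ observations. These systems and the first stage together cost $O(k^2)$, which is negligible. Letting $\delta\to0$ completes the proof. ∎

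If $n_0/\ln k\to\infty$ and $T\ge2$ is fixed, then $h^2\sim2\ln k$. Comparing Theorem 2(a) with (12) shows that $\mathcal{IZR}$ with the levels (6) exceeds the minimum by the asymptotic factor $4/(1-\alpha)$. One factor of 2 comes from the slope of the last segment. The other comes from screening, which leaves about $\sqrt k$ systems to share the error probability. The factor $1-\alpha$ reflects the option of giving up at random.

## 6. Numerical Results

Iterated logarithms grow slowly, so in practice it is better to minimize (5) directly than to use (6). Table 1 evaluates (5) for several choices of levels. The entries are values of the formula, not simulation estimates, and they exclude the dependence of $h^2$ on $T$.

| $\rho$ | $\mathcal F_B$ | Levels $\{2,1\}$ | Two tuned levels | Three tuned levels |
|---|---|---|---|---|
| $10^2$ | 5.29 | 3.40 | 2.92 with $\{4,1\}$ | 2.47 with $\{7,2,1\}$ |
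| $10^4$ | 9.90 | 5.70 | 3.69 with $\{8,1\}$ | 2.79 with $\{22,3,1\}$ |
| $10^6$ | 14.51 | 8.01 | 4.14 with $\{12,1\}$ | 2.94 with $\{40,3.5,1\}$ |

**Table 1:** Values of $\Psi$, with levels given as multiples of $\epsilon$.

Even when the means range over a million tolerance levels, three levels bring $\Psi$ within a factor of 1.5 of the limit 2. This supports the advice of Zhou et al. (2025) to use few levels, provided that the levels are well placed.

## 7. Conclusions

For evenly scattered means, each added tolerance level replaces the normalized cost of $\mathcal{IZR}$ by its logarithm, and about $\ln^*k$ levels are needed to make that cost bounded. The same law holds for all valid procedures with piecewise linear boundaries chosen after a pooled first stage. A pilot of fixed size does not remove even the first logarithm, while a sequential pilot removes all of them.

Our efficiency results are asymptotic and concern one constraint with a common variance. In particular, Theorem 3 does not conflict with the savings reported for $\mathcal{IZE}$ at moderate $k$. Sharp constants for several constraints and the practical tuning of $\mathcal{IZS}$ remain to be studied.
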